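\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bin}{\texttt{bin}}

\title{A Short Analysis of an Evolutionary Algorithm for\\ Minimum Cost Submodular Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crawford (2019) proved that the evolutionary algorithm EASC finds a
$(1-\epsilon)$-feasible solution to Minimum Cost Submodular Cover whose cost is within a factor
$\ln(1/\epsilon)+1$ of the optimum. In this paper, that theorem is reproved with the same
parameters and the same bound on the expected time. The proof takes about half a page and uses no
auxiliary lemmas. It follows mutations that add an element of the optimal solution, and it measures
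progress on all sets ever generated, whether or not they survive. The same argument shows that, for
a suitable number of bins, the expected time does not depend on the costs.
\end{abstract}

\section{Introduction}

Let $S$ be a set of $n$ elements. A function $f:2^S\to\mathbb{R}_{\geq 0}$ is called monotone
submodular when the following hold for all $A\subseteq B\subseteq S$:
\begin{itemize}
\item[i.] $f(A)\leq f(B)$;
\item[ii.] $f(B\cup\{x\})-f(B)\leq f(A\cup\{x\})-f(A)$ for each $x\in S\setminus B$.
\end{itemize}
The subject of this paper is the covering problem for such functions.

\begin{problem}[Minimum Cost Submodular Cover (MCSC)]
The input consists of a monotone submodular function $f$, a threshold $\tau\leq f(S)$, and a cost
$c(x)>0$ for each $x\in S$. Among the sets $X\subseteq S$ with $f(X)\geq\tau$, find one that
minimizes $c(X)=\sum_{x\in X}c(x)$.
\end{problem}

\citet{crawford2019} introduced the evolutionary algorithm EASC for MCSC and proved that it matches
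the bicriteria guarantee of the greedy algorithm. Her proof simulates the greedy algorithm on the
truncated function $\min\{f,\tau\}$. It rests on two lemmas about the greedy element and then
proceeds in five parts, three of which split into cases.

\subsection{Contributions}

A shorter proof of Crawford's theorem (Theorem~\ref{thm:main}) is given. Three changes remove most
of the original argument.
\begin{itemize}
\item[i.] \emph{The added element is taken from an optimal solution.} Such an element trivially
costs no more than the optimum. For the greedy element this fact is Crawford's Lemma~2, which
depends on truncating $f$. That lemma, the greedy element, the truncation, and the fact that
truncation preserves submodularity are no longer needed.
\item[ii.] \emph{Progress is measured on the history of the run.} The measure cannot decrease, and
it increases as soon as a suitable set is generated. The arguments that progress survives
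replacement and that the offspring is accepted (Parts One and Four) are no longer needed.
\item[iii.] \emph{The invariant does not refer to bins.} It is checked for the offspring by one
computation, in place of four cases on the bins of parent and offspring (Part Three).
\end{itemize}
What remains is one averaging step and one waiting-time estimate.

The weights in the averaging step can also be changed. This gives the same guarantee in
$\mathcal{O}(n^3)$ expected iterations for constant $\epsilon$ and arbitrary costs, once the number
of bins is chosen appropriately (Theorem~\ref{thm:strong}). The bound of Theorem~\ref{thm:main}, in
contrast, is quadratic in the ratio of the largest cost to the smallest.

\paragraph{Organization.}
Section~\ref{sec:related} covers earlier work, Section~\ref{sec:algorithm} defines EASC, and
Section~\ref{sec:results} contains the whole proof of Theorem~\ref{thm:main}. The Appendix contains
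Theorem~\ref{thm:strong} and a note on rounding. Neither is used in the main text.

\paragraph{Notation.}
An optimal solution $A^*\neq\emptyset$ and a parameter $\epsilon\in(0,1)$ are fixed throughout, and
\[
C=c(A^*),\qquad L=\ln(1/\epsilon).
\]
The least and greatest costs of an element of $S$ are $c_{min}$ and $c_{max}$, and $X+x$ abbreviates
$X\cup\{x\}$. Since $\emptyset$ is not optimal, $\tau>f(\emptyset)\geq 0$. The \emph{deficit} of $X$ is
\[
u(X)=1-f(X)/\tau .
\]
It is at most $1$ and may be negative.

\subsection{Related Work}
\label{sec:related}

The closest work is \citet{crawford2019}, which contains the only earlier proof of
Theorem~\ref{thm:main} known to the present author. The algorithm and the theorem are hers. So are
the count of the bins and the plan of climbing through the bins along sets whose cost-effectiveness
is at most $C$, both of which are retained here. The element of $A^*$ used below even occurs as an
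auxiliary object in the proof of her Lemma~2. Here it serves as the mutation itself.

The other ingredients are also standard. Averaging marginal gains over an optimal solution
underlies the classical analyses of the greedy algorithm \citep{nemhauser1978,wolsey1982}. The
bicriteria ratio $\ln(1/\epsilon)+1$ for that algorithm was shown by \citet{goyal2013}. Adding the
waiting times for the levels of a monotone process is the fitness-level method \citep{wegener2001}.
Viewing a population as a record of the best set found in each cell is the principle of MAP-Elites
\citep{mouret2015}, which has been analyzed for submodular maximization \citep{bossek2023,qian2024}
and for set cover \citep{qian2024}.

\citet{zhang2022} analyze a different evolutionary algorithm, GSEMO, on covering problems that
include MCSC. They track bins in two phases, follow the greedy element, and use an exponential
invariant similar to the one below. Their running time depends on the smallest positive marginal
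gain of $f$, and their result does not cover EASC. For the dual problem of maximization under a
budget, \citet{bian2020} give an evolutionary algorithm that runs in expected polynomial time for
general costs.

\section{Evolutionary Algorithm for MCSC (EASC)}
\label{sec:algorithm}

This section restates Crawford's algorithm in terms of the deficit. EASC has parameters
$\epsilon,\delta\in(0,1)$. Its population $\mathcal{B}$ holds at most one set from each bin, called
the \emph{occupant} of that bin.

\begin{algorithm}[ht]
\caption{EASC \citep{crawford2019}, run without an iteration limit}
\label{alg:easc}
\begin{algorithmic}
\STATE $\mathcal{B}\leftarrow\{\emptyset\}$
\LOOP
\STATE Draw $X$ uniformly from $\mathcal{B}$ and mutate a copy of it into $Y$.
\IF{the bin of $Y$ has no occupant, or its occupant $W$ satisfies $W\prec Y$}
\STATE Make $Y$ the occupant of that bin.
\ENDIF
\ENDLOOP
\end{algorithmic}
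\end{algorithm}

\subsection{The Bin Function}

The bins are numbered $0,\dots,r$, where $r=\log_\delta(\epsilon)$. As in \citet{crawford2019}, this
numbering takes $r$ to be an integer.\footnote{If $\log_\delta(\epsilon)$ is rounded up instead,
the proof gives the bound $enr(r+1)$ without any change. See Section~\ref{app:rounding}.} The bin
of a set is
\[
\bin(X)=
\begin{cases}
r & \text{if } u(X)\leq\epsilon,\\
i & \text{if } u(X)>\epsilon \text{ and } \delta^{i+1}<u(X)\leq\delta^{i}.
\end{cases}
\]
Thus bin $r$ consists of the sets with $f(X)\geq(1-\epsilon)\tau$, and $|\mathcal{B}|\leq r+1$.

\begin{proposition}
\label{prop:bins}
If $\delta\leq 1-c_{min}/c(S)$, then $\log_\delta(\epsilon)\leq (c_{max}/c_{min})Ln$.
\end{proposition}
\begin{proof}
$\log_\delta(\epsilon)=L/\ln(1/\delta)$, and
$\ln(1/\delta)\geq 1-\delta\geq c_{min}/c(S)\geq c_{min}/(nc_{max})$.
\end{proof}

\subsection{Comparison Operator $\prec$}

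For two sets in the same bin, $W\prec Y$ means $\phi(Y)<\phi(W)$, where the cost-effectiveness
$\phi$ is
\[
\phi(X)=
\begin{cases}
c(X) & \text{if } \bin(X)\in\{0,r\},\\
c(X)/\ln(1/u(X)) & \text{otherwise.}
\end{cases}
\]
Say that a set has been \emph{generated} if it is the initial set $\emptyset$ or has been produced
by a mutation. The update in Algorithm~\ref{alg:easc} keeps a running minimum: \emph{the occupant
of a bin minimizes $\phi$ among all sets generated so far in that bin.} Nothing else about the
update is used, so ties may be broken in any way.

\subsection{Mutation of Elements in $\mathcal{B}$}

A mutation flips the membership of each element of $S$ independently with probability $1/n$. For
given $X\in\mathcal{B}$ and $x\notin X$, an iteration therefore generates $X+x$ with probability at
least
\begin{equation}
\label{eq:prob}
\frac{1}{|\mathcal{B}|}\cdot\frac1n\left(1-\frac1n\right)^{n-1}\geq\frac{1}{en(r+1)}.
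\end{equation}

\section{Approximation Results}
\label{sec:results}

\begin{theorem}[\citealp{crawford2019}]
\label{thm:main}
Consider an instance of MCSC with optimal solution $A^*\neq\emptyset$. Let EASC run with
$\epsilon\in(0,1)$ and $\delta\in[1-c_{min}/c(A^*),\,1-c_{min}/c(S)]$. The expected number of
iterations until bin $r=\log_\delta(\epsilon)$ is occupied by a set $A$ with
\[
f(A)\geq(1-\epsilon)\tau
\qquad\text{and}\qquad
c(A)\leq\left(\ln\frac1\epsilon+1\right)c(A^*)
\]
is at most
\[
enr(r+1)\;\leq\; en\left(\frac{c_{max}}{c_{min}}\ln\left(\frac1\epsilon\right)n+1\right)^2 .
\]
\end{theorem}

\begin{proof}
Call a set $Z$ \emph{certified} if
\[
u(Z)\leq e^{-c(Z)/C}\qquad\text{and}\qquad c(Z)\leq (L+1)C .
\]
The empty set is certified. At the start of an iteration, let $j$ be the highest bin in which a
certified set $Z$ has ever been generated. Let $X$ be the current occupant of bin $j$, so that
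$\phi(X)\leq\phi(Z)$. If $j=r$, then $c(X)\leq c(Z)\leq(L+1)C$, and $X$ is the required set.

Suppose that $j<r$. Then
\begin{equation}
\label{eq:parent}
\epsilon<u(X)\leq e^{-c(X)/C}.
\end{equation}
Indeed, for $j>0$ the right-hand inequality is equivalent to $\phi(X)\leq C$, so $X$ inherits it
from $Z$. For $j=0$ the bin contains the certified set $\emptyset$, the only set of cost zero, so
$X=\emptyset$.

Add the elements of $A^*$ to $X$ one at a time. Submodularity and $f(X\cup A^*)\geq\tau$ give
\begin{equation}
\label{eq:average}
\sum_{x\in A^*}\bigl(u(X)-u(X+x)\bigr)\;\geq\; u(X)-u(X\cup A^*)\;\geq\; u(X).
\end{equation}
The weights $c(x)/C$ sum to $1$ over $A^*$, so some $x\in A^*$ contributes at least
$(c(x)/C)\,u(X)>0$ to the left side. Then $x\notin X$, and $Y=X+x$ has
$u(Y)\leq(1-c(x)/C)\,u(X)$. The factor $1-c(x)/C$ is at most $\delta$ and at most $e^{-c(x)/C}$.
Hence, by \eqref{eq:parent} and $x\in A^*$,
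\begin{equation}
\label{eq:child}
u(Y)\leq\delta\,u(X),\qquad
u(Y)\leq e^{-c(Y)/C},\qquad
c(Y)=c(X)+c(x)\leq LC+C .
\end{equation}
The first inequality puts $Y$ in a bin above $j$, and the other two say that $Y$ is certified.

By its definition, $j$ never decreases. While $j<r$, it increases if $Y$ is generated, and by
\eqref{eq:prob} this has probability at least $1/(en(r+1))$ whatever the past. So $j$ spends at
most $en(r+1)$ iterations in expectation at each of the values $0,\dots,r-1$. This gives the bound
$enr(r+1)$, and Proposition~\ref{prop:bins} gives the last inequality of the theorem.
\end{proof}

\section{Appendix}

\subsection{A Running Time Independent of the Costs}

Inequality \eqref{eq:average} can be averaged with any weights of total at most $1$. Giving each
element a small fixed weight in addition to a cost-based one removes $c_{max}/c_{min}$ from the
running time. The value of $\delta$ below depends only on $n$ and $\epsilon$, and need not lie in
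the interval of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:strong}
Consider an instance of MCSC with optimal solution $A^*\neq\emptyset$. Let EASC run with
$\epsilon\in(0,1)$ and $\delta=\epsilon^{1/r}$, where $r=\lceil 2L(L+5)n\rceil$. The expected number
of iterations until bin $r$ is occupied by a set of cost at most $(L+1)c(A^*)$ is at most
$enr(r+1)=\mathcal{O}(n^3(1+L)^4)$.
\end{theorem}

\begin{proof}
Let $m=\max_{x\in A^*}c(x)/C$ and $K=(1+(1-m)/L)\,C$. Then $K\geq C$ and $LK+mC=(L+1)C$. For
$x\in A^*$ define
\[
w_x=(1-\delta)+\bigl(1-e^{-c(x)/K}\bigr).
\]
Since $1-\delta\leq L/r$, the first terms of these weights sum to at most $1/(2L+10)$. If
$m\leq 1/2$, the second terms sum to at most $C/K\leq 1-1/(2L+1)$. If $m>1/2$, treat a most expensive
element of $A^*$ separately. As $m+e^{-m}$ is increasing, the second terms then sum to at most
\[
(1-e^{-m})+(1-m)\leq 3/2-e^{-1/2}<9/10 .
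\]
In both cases $\sum_{x\in A^*}w_x\leq 1$.

Now repeat the proof of Theorem~\ref{thm:main}, calling $Z$ certified if $u(Z)\leq e^{-c(Z)/K}$ and
$c(Z)\leq(L+1)C$. Inequality \eqref{eq:parent} holds with $K$ in place of $C$, for the same reason.
By \eqref{eq:average}, some $x\in A^*\setminus X$ gives a set $Y=X+x$ with $u(Y)\leq(1-w_x)u(X)$.
The factor $1-w_x$ is at most $\delta$ and at most $e^{-c(x)/K}$, so \eqref{eq:child} becomes
\[
u(Y)\leq\delta\,u(X),\qquad u(Y)\leq e^{-c(Y)/K},\qquad c(Y)\leq LK+mC=(L+1)C .
\]
Thus $Y$ is certified and lies in a bin above $j$. The waiting-time estimate is unchanged.
\end{proof}

\subsection{Rounding the Number of Bins}
\label{app:rounding}

Let $\delta$ be as in Theorem~\ref{thm:main}, and suppose that $\log_\delta(\epsilon)$ is not an
integer. Put $r=\lceil\log_\delta(\epsilon)\rceil$ and $M=(c_{max}/c_{min})Ln$. The definitions of
Section~\ref{sec:algorithm} and the proof of the bound $enr(r+1)$ apply word for word. By
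Proposition~\ref{prop:bins}, this bound is at most $en(M+1)(M+2)$.

If $\epsilon\leq 1/e$, it is still at most $en(M+1)^2$. Indeed, the elementary inequality
$1/\ln(1/\delta)\leq 1/(1-\delta)-1/2$ gives $\log_\delta(\epsilon)\leq M-L/2\leq M-1/2$. Hence
$r\leq M+1/2$, and $r(r+1)\leq(r+1/2)^2\leq(M+1)^2$.

For $\epsilon$ close to $1$, the bound $en(M+1)^2$ can fail after rounding, so the integrality
convention is a necessary part of the original statement. Let one element $a$ cost $1$ and all
others cost $2$. Let $f(\emptyset)=0$ and $f(X)=\tau=1$ for $X\neq\emptyset$. Take $\delta=1/2$ and
$L=1/n^2$, with $n\to\infty$. Then $r=1$, the only set meeting the guarantee is $\{a\}$, and
$en(M+1)^2=(1+o(1))en$.

Until $\{a\}$ is found, each iteration generates it with probability at most
$p=\frac1n(1-\frac1n)^{n-1}$. With probability $(n-1)p$, the first offspring is a different
singleton. In that event the population consists of $\emptyset$ and such a singleton until $\{a\}$
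is found, and each iteration succeeds with probability at most $(p+n^{-2})/2$. With probability
$1-np$, the first offspring is not a singleton. The expected time is therefore at least
\[
(n-1)p\cdot\frac{2}{p+n^{-2}}+(1-np)\cdot\frac1p=\left(1+\frac1e-o(1)\right)en .
\]

\end{document}
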